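# Deciding Sorting Contracts for One-Register Split-Join Programs using Constrained Horn Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts of list programs can be verified by transforming constrained Horn clauses (CHCs) on lists into CHCs on integers. The catamorphism-based transformation needs a contract for every auxiliary function, may fail on a correct program, and produces clauses in an undecidable class. We remove these three limitations for the contract of sortedness and permutation on a class of recursive programs.

A *split-join program* uses list elements only through comparisons. It divides each unsorted input in one pass, makes recursive calls, which may be nested, and combines the results in one pass that neither drops nor copies elements. Its *degree* is the number of registers, besides fixed pivots, that a pass over an unsorted list may use. Degree at most one includes list versions of Bubblesort, Insertionsort, Mergesort, Quicksort, Selectionsort, and Batcher's odd-even mergesort. For this class we give a terminating and sound transformation, which is complete when the program is total. Satisfiability of the derived clauses is decidable, and when they have a model they have one definable in Presburger arithmetic. For total programs, validity of the sorting contracts is decidable in elementary time at degree zero, Ackermann-complete at degree one, and undecidable at degree two.

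## 1 Introduction

A contract describes a function by a precondition and a postcondition (Hoare 1969). The standard example is the contract of a sorting function: the output is in ascending order and has the same elements as the input. Its proof normally rests on further assertions about the functions that partition, insert, or merge. Finding those assertions is the main obstacle to automation.

De Angelis et al. (2022) translate programs and contracts into constrained Horn clauses (CHCs) and then remove the lists from the clauses. Their algorithm $\mathcal T_{cata}$ replaces each list by the values of some *catamorphisms*, that is, structurally recursive functions such as sortedness or the number of occurrences of a value $X$. It verifies six classical sorting algorithms. However, the user must give a contract for every predicate, the derived clauses may be unsatisfiable although the program is correct, and a solver need not terminate on them.

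Known decision procedures do not close this gap. They either check verification conditions for invariants supplied by the user (Bradley et al. 2006; Suter et al. 2010), or apply to single-pass programs, which cannot sort (Alur and Černý 2011).

In this paper we show that correctness is decidable for a class of recursive programs that contains most textbook algorithms for sorting lists, together with their incorrect variants. The sorting contract determines the output, so in a total program we lose nothing by replacing each recursive call with the true sorting function. What remains is a clause in which the same elements are read in two orders, first by position and then by value. We analyse this clause by recursion on the *value* $X$, which moves upwards through the data, rather than on the structure of a list. Counters record the comparisons that cross the current value.

Our results are as follows. (i) We define split-join programs and their degree (Section 4). (ii) For degree at most one, we give a transformation that removes all lists and needs no contracts for the splitting and joining predicates. It is sound, and it is complete for total programs (Section 5). (iii) We prove that satisfiability of the derived clauses is decidable, and that a Presburger model exists whenever they are satisfiable (Section 5). (iv) For total programs, we show that degree one is Ackermann-complete and that degree two is undecidable (Section 6).

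## 2 Preliminaries on Constrained Horn Clauses and Counters

We use CHCs over linear integer arithmetic (*LIA*) and lists of integers. A clause has the form $H\leftarrow c,G$, where $H$ is an atom or *false*, $c$ is a constraint, and $G$ is a conjunction of atoms. The least model of a set $\mathcal P$ of definite clauses is $M(\mathcal P)$. An *order constraint* is a boolean combination of comparisons $X<Y$ and $X=Y$ between variables. The *order type* of a tuple of numbers is the set of such comparisons that it satisfies.

A list is *sorted* if it is nondecreasing, and $\mathit{srt}(L)$ is the sorted permutation of $L$. We write $|L|$ for length and `++` for concatenation; both abbreviate the usual atoms. For a possibly empty sequence $U$ of variables, $[U|L]$ is the list $L$ preceded by $U$.

A subset of $\mathbb N^d$ is *linear* if it has the form $\mathbf v_0+\mathbb N\mathbf v_1+\dots+\mathbb N\mathbf v_n$, with *base* $\mathbf v_0$ and *periods* $\mathbf v_1,\dots,\mathbf v_n$. It is *semilinear* if it is a finite union of linear sets. The *Parikh vector* of a word counts the occurrences of each letter. A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to a tuple of counters, which must stay nonnegative. We use three known facts.

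**(F1)** The semilinear sets are exactly the subsets of $\mathbb N^d$ definable in Presburger arithmetic (Ginsburg and Spanier 1966). The Parikh vectors of a regular language form a semilinear set (Parikh 1966). The corresponding constructions take elementary time.

**(F2)** Reachability between two configurations of a VASS is decidable (Mayr 1984). It is Ackermann-complete under primitive recursive reductions (Leroux and Schmitz 2019; Czerwiński and Orlikowski 2021; Leroux 2021).

**(F3)** If the target configuration is unreachable, then some Presburger-definable set of configurations contains the source, is closed under transitions, and excludes the target (Leroux 2010, with the usual encoding of states by counters).

## 3 A Motivating Example

The program *Pairsort* compares the elements of its input in pairs. It sorts the smaller elements of the pairs, sorts the larger ones, and combines the two results. The predicates `ins` and `merge` are ordinary insertion and merging.

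```
 1. ps([],[]).
 2. ps([P|L],R) :- |L|=2K, ps(L,B), ins(P,B,R).
 3. ps(L,R) :- |L|>0, fst(P,L,A1,A2), ps(A1,B1), ps(A2,B2), skip(B1,B2,R).

 4. fst(Z,[],[],[]).
 5. fst(Z,[X|L],A1,A2) :- snd(X,L,A1,A2).
 6. snd(Z,[X|L],[Z|A1],[X|A2]) :- Z=<X, fst(Z,L,A1,A2).
 7. snd(Z,[X|L],[X|A1],[Z|A2]) :- X<Z,  fst(Z,L,A1,A2).

 8. skip([],B,B).
 9. skip([X|A],B,[X|R]) :- test(A,B,R).
10. test([X|A],[Y|B],[Y|R]) :- Y<X,  skip([X|A],B,R).
11. test([X|A],[Y|B],R)     :- X=<Y, merge([X|A],[Y|B],R).
12. test([],B,B).
13. test([X|A],[],[X|A]).
```

Clause 9 outputs an element without comparing it with anything. This is correct because the $i$-th element of `B1` never exceeds the $i$-th element of `B2`. The natural modular proof needs a new catamorphism, which counts the elements below a threshold, and auxiliary contracts that use it.

We proceed differently. Let a threshold move upwards through the values, and let `N` be the number of *open* pairs, those of which only the smaller element has been passed. The predicate `skip` goes wrong only if the elements passed so far have come alternately from `B1` and `B2`, and then `B2` gets ahead. After simplification by hand, this gives the following clauses.

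```
T1. even(N) :- N=0.
T2. odd(M)  :- M=N+1, even(N).
T3. even(M) :- M=N-1 & M>=0, odd(N).
T4. false :- N>=1, even(N).
T5. false :- N>=2, odd(N).
```

Here `even` says that the two lists are level, and `odd` says that `B1` is one element ahead. Goals T4 and T5 say that there are never enough open pairs for `B2` to get ahead. A model is given by `N=0` for `even` and `N=1` for `odd`. Section 5 shows how to derive clauses of this kind mechanically.

## 4 Split-Join Programs and their Contracts

A program has three disjoint kinds of predicates: split, join, and sorting predicates. All of them may be nondeterministic.

**Definition 1 (Splits).** A *split* with $r$ registers and $k\ge0$ outputs is a finite set of predicates defined by clauses of the forms

(S1) $\;s(P,Z,[X|L],[W_1|A_1],\dots,[W_k|A_k])\leftarrow c,\ s'(P,Z',L,A_1,\dots,A_k)$

(S2) $\;s(P,Z,[\,],[W_1],\dots,[W_k])\leftarrow c$

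where: (i) $P$ is a tuple of *parameters* and $Z$ is an $r$-tuple of *registers*, (ii) the variables in $P,Z,X,L,A_1,\dots,A_k$ are distinct, (iii) $c$ is an order constraint on the integer variables of the head, and (iv) $Z'$ and the $W_i$ are sequences of variables taken from $Z$ and, in (S1), from $X$.

A split is *plain* if no $W_i$ contains a register. A plain split maps a sorted list to sorted lists. An output of a split predicate is *always sorted* if it is sorted in every atom of the least model with that predicate. This property can be decided by a finite search over order types, with an extra register for the last element placed on that output. Several passes over the same list can be fused into one split that has the registers of all of them.

**Definition 2 (Joins).** A *join* with $k$ input lists is a finite set of predicates defined by clauses of the forms

(J1) $\;j(Z,t_1,\dots,t_k,[W|R])\leftarrow c,\ j'(Z',t'_1,\dots,t'_k,R)$

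(J2) $\;j(Z,[U_1],\dots,[U_k],[W])\leftarrow c$

where: (i) $Z$ is a tuple of integer variables, whose length may depend on $j$, (ii) the pair $(t_i,t_i')$ is either $([U_i|B_i],[U'_i|B_i])$ or $([U_i],[U_i'])$, with $U_i'$ a suffix of $U_i$, (iii) the variables in $Z$, the $U_i$, the $B_i$, and $R$ are distinct, (iv) $c$ is an order constraint on $Z,U_1,\dots,U_k$, and (v) the sequence $WZ'U'_1\cdots U'_k$ in (J1), or $W$ in (J2), is a permutation of $ZU_1\cdots U_k$.

By (v), the output of a join is a permutation of its inputs. A join may have any number of integer arguments, and may advance along its lists in any pattern. A fact that returns the rest of a list, such as clause 8, abbreviates a copying loop.

A *sorting predicate* $q(L_1,\dots,L_a,R)$ has list arguments only, and some of its input positions may be declared *ordered*. A *list expression* is a concatenation of list variables and singletons $[P]$, where $P$ is an integer variable.

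**Definition 3 (Split-join programs).** In a *split-join program*, the sorting predicates are defined by *main clauses*

$$q(E_1,\dots,E_a,R)\leftarrow c,\ \lambda,\ G_1,\dots,G_m,\ j(V,B_1,\dots,B_k,R)$$

that satisfy the following conditions.

1. The $E_i$ are list expressions. Their list variables, called the *inputs*, are distinct. The variable $R$ occurs only where shown, and $j$ is a join predicate.
2. Each $G_t$ is either a *call* $q'(E'_1,\dots,E'_b,B)$ of a sorting predicate on list expressions, or a split atom whose arguments are variables. Its outputs are distinct new variables. Its other list variables are inputs of the clause or outputs of earlier atoms.
3. The integer variables outside $\lambda$ are called *pivots*. The tuple $V$ consists of pivots, and $c$ is an order constraint on pivots. The *LIA* constraint $\lambda$ restricts the lengths of list variables and contains no pivot.
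4. The ordered positions of the head hold variables. A list variable is *ordered* if it is one of these, the output of a call, an always sorted output of a split atom, or an output of a split atom that reads an ordered variable. The arguments in ordered positions of calls, and $B_1,\dots,B_k$, are ordered variables, not necessarily distinct.
5. A split atom either is plain and reads an ordered variable, or reads an unordered input that no other split atom reads. In the second case it is called *primary*.

The *degree* of the program is the largest number of registers of a primary split, or zero if there is none.

**Example 1.** *Pairsort* has degree one. Here are the recursive clauses of Quicksort, Insertionsort, Mergesort, Selectionsort, Bubblesort, and the odd-even merge of Batcher (1968). Base cases are main clauses without calls.

```
qs([P|L],R)       :- part(P,L,A1,A2), qs(A1,B1), qs(A2,B2), glue(P,B1,B2,R).
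is([P|L],R)       :- is(L,B), ins(P,B,R).
ms(L1++L2,R)      :- 1=<|L1|=<|L2|=<|L1|+1, ms(L1,B1), ms(L2,B2), merge(B1,B2,R).
ss(L1++[P]++L2,R) :- geq(P,L1), geq(P,L2), ss(L1++L2,B), cons(P,B,R).
bs([P|L],R)       :- bubble(P,L,M,A), bs(A,B), append(B,M,R).
oem(B1,B2,R)      :- (|B1|>1 or |B2|>1), alt(B1,O1,E1), alt(B2,O2,E2),
                     oem(O1,O2,O), oem(E1,E2,E), fix(O,E,R).
```

The split `part` partitions around `P`, and `geq` checks that no element is below `P`. The split `alt` separates odd and even positions. The split `bubble` carries the current maximum in a register and finally returns it as the singleton `M`. The join `glue` returns `B1++[P]++B2`, and `fix` performs Batcher's last layer of exchanges. Both inputs of `oem` are ordered, and calling `oem` from `ms` gives odd-even mergesort. Bubblesort has degree one, and the others have degree zero. □

A tuple of inputs of $q$ is *admissible* if the lists in ordered positions are sorted. The *sorting contract* of $q$ is specified by the catamorphisms `is_asorted` and `count`. It says that, if $q(L_1,\dots,L_a,R)$ holds with admissible inputs, then $R$ is sorted and

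$$\mathit{count}(X,R)=\mathit{count}(X,L_1)+\dots+\mathit{count}(X,L_a)\quad\text{for all }X.$$

A program $\mathcal P$ is *correct* if the contracts of all its sorting predicates hold in $M(\mathcal P)$. Splits and joins have no contracts.

The program is *total* if every join predicate has an output for all inputs, and every sorting predicate has an output for all admissible inputs. This is the case when these predicates translate terminating functions with exhaustive case analyses.

**Definition 4 (Faults).** The *ideal interpretation* $\mathcal I$ agrees with $M(\mathcal P)$ on all predicates other than the sorting predicates. It makes $q(l_1,\dots,l_a,r)$ true if the inputs are not admissible or $r$ is the sorted permutation of their concatenation, and false otherwise. A *fault* is a ground instance of a main clause whose body is true and whose head is false in $\mathcal I$.

**Theorem 1 (Reduction to faults).** *A split-join program without faults is correct. A total and correct split-join program has no faults.*

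The proof is in Appendix B.

## 5 Sweep-based Transformation Algorithm

Algorithm $\mathcal T_{sweep}$ turns the search for faults into a set of clauses on integers.

> **Algorithm** $\mathcal T_{sweep}$.
>
> *Input*: A split-join program $\mathcal P$ of degree at most one.
>
> *Output*: A set *TransfCls* of CHCs over *LIA*.
>
> *TransfCls* := ∅;
>
> **for** each main clause $C$ **do** *Abstract*$(C,F_C)$; *Sweep*$(F_C,\mathcal S)$; *Encode*$(\mathcal S,\mathit{Cls})$; add *Cls* to *TransfCls*.

**Procedure *Abstract*** describes the faults of $C$ by a relation on multisets. A *partial computation* of a join is a finite sequence of clause applications, starting from given inputs. Each application outputs the elements of its sequence $W$ from left to right. The computation *errs* if it outputs an element while a smaller element of the inputs has not yet been output.

The relation $F_C$ has one finite multiset for each pivot of $C$ and each list variable other than $R$. It is the conjunction of five conditions.

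- (a) The pivots are singletons whose elements satisfy $c$.
- (b) The sizes of the multisets satisfy $\lambda$.
- (c) The output of each call is the sum of its inputs.
- (d) The multisets of each split atom are those of some true instance of that atom. If the atom is not primary, the list read by this instance must be sorted.
- (e) Either the sum of the inputs of the join differs from the sum of $E_1,\dots,E_a$, or some partial computation of the join errs on $V$ and the sorted arrangements of $B_1,\dots,B_k$.

**Procedure *Sweep*** builds an automaton for $F_C$. Consider an $n$-tuple of finite multisets, and let $v_1<\dots<v_N$ be the values that occur in it. The *column* of $v_t$ is the vector in $\mathbb N^n\setminus\{\mathbf0\}$ of its multiplicities. The *profile* of the tuple is the sequence of these columns.

**Definition 5 (Sweeps).** A *sweep* has finitely many states, some of them initial, and $d$ counters. It has a semilinear set $\psi_{p,q}\subseteq\mathbb N^{n+2d}$ for each pair of states, and a semilinear set $\theta_q\subseteq\mathbb N^d$ for each state.

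A run starts in an initial state with all counters zero. On reading a column $\mathbf m$, it may move from $(p,\mathbf n+\mathbf a)$ to $(q,\mathbf n+\mathbf b)$ if $\mathbf n\ge\mathbf0$ and $(\mathbf m,\mathbf a,\mathbf b)\in\psi_{p,q}$. We say that it *consumes* the tokens $\mathbf a$ and *produces* the tokens $\mathbf b$. It accepts if it ends in some $(q,\mathbf n)$ with $\mathbf n\in\theta_q$.

The sweep *recognizes* the relation formed by the tuples whose profiles it accepts. It is *increasing* if it never consumes tokens.

A token can thus be consumed only at a value strictly greater than the one at which it was produced. Appendix A constructs sweeps for conditions (a)–(e), and the procedure returns their product.

**Example 2 (*Pairsort*, continued).** For clause 3, condition (d) says that `L` is the sum of `A1` and `A2`, and that there is a bijection sending each element of `A1` to an element of `A2` at least as large. One counter, holding the open pairs, suffices to recognize this relation. Condition (e) needs no counter, and it is the source of the states `even` and `odd`. □

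**Procedure *Encode*** introduces a new predicate for each state of the sweep, and returns the clauses

$$\begin{array}{ll}
\mathit{new}_p(\mathbf 0) & \text{for each initial state } p,\\
\mathit{new}_q(\mathbf n+\mathbf b)\leftarrow \mathbf n\ge\mathbf 0,\ \mathbf m\ne\mathbf 0,\ \psi_{p,q}(\mathbf m,\mathbf a,\mathbf b),\ \mathit{new}_p(\mathbf n+\mathbf a) & \text{for all states } p,q,\\
\mathit{false}\leftarrow\theta_q(\mathbf n),\ \mathit{new}_q(\mathbf n) & \text{for each state } q.
\end{array}$$

The semilinear sets are written as *LIA* constraints with auxiliary variables.

In the next three theorems, $\mathcal P$ is a split-join program of degree at most one.

**Theorem 2 (Termination and soundness).** *Algorithm $\mathcal T_{sweep}$ terminates on $\mathcal P$. If TransfCls is satisfiable, then $\mathcal P$ is correct.*

**Theorem 3 (Completeness).** *If $\mathcal P$ is total and correct, then TransfCls is satisfiable.*

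**Theorem 4 (Solvability).** *Satisfiability of TransfCls is decidable. If TransfCls is satisfiable, then it has a model definable in Presburger arithmetic, and such a model can be computed.*

These theorems are proved in Appendix B.

## 6 Complexity and Limits of Decidability

**Theorem 5 (Classification by degree).** *Correctness of split-join programs that are known to be total is:*

1. *decidable in elementary time for degree zero;*
2. *decidable and Ackermann-complete for degree at most one;*
3. *undecidable for degree two.*

*The lower bounds hold for programs with a single sorting predicate that computes a function.*

The requirement that a join keep all its elements cannot be removed either.

**Theorem 6 (Joins that discard).** *Weaken condition (v) of Definition 2 so that a clause may omit elements of $ZU_1\cdots U_k$. Then correctness of total programs is undecidable already for degree zero.*

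Both theorems are proved in Appendix C.

## 7 Related Work and Conclusions

Our starting point is the algorithm $\mathcal T_{cata}$ of De Angelis et al. (2022), who observe that the converse of their soundness theorem fails. Their algorithm applies to arbitrary programs and many contracts. Ours treats one contract and one class of programs, and for total programs of that class it provides the missing converse. Later work removes the need for auxiliary postconditions but leaves the choice of catamorphisms to the user (De Angelis et al. 2024), or searches for catamorphisms within templates (Katsura et al. 2025). Neither is a decision procedure.

Alur and Černý (2011) decide contracts of single-pass list programs over ordered data, and note that sorting lies outside their class. To our knowledge, no earlier procedure decides correctness, without auxiliary assertions, for a class that contains both Quicksort and Mergesort. The organization of sorting algorithms by their splitting and joining phases goes back to Darlington (1978) and Merritt (1985).

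Several ingredients of our proofs are known. Theorem 1 is the classical argument that a specification with a unique solution is inductive, as in recursion induction (McCarthy 1963). The abstraction of registers by order types is standard. The link between shuffled sequences and Petri nets appears in Gischer (1981) and in the data automata of Bojańczyk et al. (2011).

The closest precedent for Lemma 4 is due to Manuel and Zeume (2013). They use VASS reachability to decide a two-variable logic that relates adjacent positions to the order of their values, provided each value occurs a bounded number of times. Counting the pieces of a path that lie below a threshold follows their approach. Lemma 4 allows unbounded multiplicities, a register that is held for many steps, and copying. With unbounded multiplicities their logic is undecidable (Manuel et al. 2013), but it can test whether adjacent positions carry consecutive values, which a split cannot do.

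We have not implemented $\mathcal T_{sweep}$. Of the six sorting algorithms studied by De Angelis et al. (2022), Treesort is the one that we do not cover. The elements of a search tree do not determine its shape, so the argument of Theorem 1 does not apply to the predicates that build it. Extending the method to such intermediate data structures remains open.

## Appendix A. Construction of the Sweeps

In all appendices, list elements and pivots range over $\mathbb Q$. This does not affect the results. Elements are only compared with each other, so derivations are preserved by the order automorphisms of $\mathbb Q$, and any finite set of rationals is mapped into $\mathbb Z$ by such an automorphism. Hence correctness, the existence of faults, and being always sorted mean the same over $\mathbb Z$ and $\mathbb Q$. Totality over $\mathbb Z$ implies totality over $\mathbb Q$. All constructions below are effective.

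**Lemma 1.** *Suppose that some relations are recognized by sweeps and take their arguments, possibly with repetitions, from a common tuple. Then their conjunction and their disjunction are recognized by sweeps. These are increasing if the given sweeps are.*

*Proof.* Extend each sweep to the common tuple. It reads the projection of each column onto its own arguments, and stays idle when this projection is zero. For conjunction take the product of the extended sweeps, with disjoint counters. For disjunction take their disjoint union. The resulting sets are semilinear by (F1). □

An *emitter* has finitely many states, finitely many registers holding rationals, and $n$ channels. A move changes the state and replaces the register values by any values that satisfy a given order constraint on the old and new values. It may also send the content of a register to one channel.

A run starts in the initial state with arbitrary register values. It is *successful* if it ends in a final state and the sequence of all values sent, on all channels together, is nondecreasing. The emitter *defines* the relation formed by the tuples of multisets sent in successful runs.

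**Lemma 2.** *A relation defined by an emitter is recognized by a sweep without counters.*

*Proof.* Add a register for the last value sent, and a bit that records whether anything has been sent. Forbid moves that send a smaller value.

Form a finite automaton whose states consist of a state of the emitter and an order type of its registers. It has a transition for each move and each order type of the old and new values that satisfies the constraint of the move. The label is empty if nothing is sent. A move that sends a value to channel $i$ has label $\#i$ if the value exceeds the previous one, and label $i$ otherwise.

Every run gives a path. Conversely, every path comes from a run, because $\mathbb Q$ is dense and has no endpoints. Append $\#$ to each nonempty accepted word. We obtain a regular language of words $w_1\#\cdots w_N\#$, where the Parikh vectors of $w_1,\dots,w_N$ range over exactly the profiles of the defined tuples. Two tuples with the same profile differ by an automorphism of $\mathbb Q$, so membership in the relation depends only on the profile.

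Take a finite automaton for this language and use its states, with the same initial and accepting states, for the sweep. Let $\psi_{p,q}$ consist of the Parikh vectors of the nonempty $\#$-free words $w$ such that $w\#$ leads from $p$ to $q$. This set is semilinear by (F1). □

**Lemma 3.** *Emitters define: (i) condition (a), (ii) condition (d) for a split atom that is not primary, and (iii) the relation "some partial computation of the join errs" of condition (e).*

*Proof.* (i) The emitter guesses values that satisfy $c$ and sends each of them once, in any order.

(ii) The emitter guesses the integer arguments of the atom, keeps a copy of each, and sends each copy once, at any time. It simulates the split on a list that it guesses element by element. It sends each element $X$ once to the channel of the list, and once to the channel of output $i$ for each occurrence of $X$ in $W_i$. Since the split is plain, this accounts for all outputs. In a successful run the guessed list is sorted. Conversely, a derivation on a sorted list gives a successful run if the integer arguments are sent at their places in the order.

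(iii) The emitter guesses the integer inputs and generates the input lists on demand. For each list it stores the last value generated, a buffer of elements generated but not consumed, and a flag saying whether the list is closed. A new element can be generated only for a list that is not closed, and must be at least the last value generated for that list. The control state records the channel of every element held.

In the first phase the emitter simulates the join. To apply a clause, it extends buffer $i$ to length $|U_i|$ if the buffer is shorter. For a pattern $[U_i]$, it requires length exactly $|U_i|$ and closes the list. It then checks the constraint and sends the elements of $W$, one at a time, to their channels. The buffers are bounded by the longest pattern, so finitely many registers suffice.

At some moment, when an element $y$ is about to be sent, the emitter saves a copy of $y$ and enters the second phase. It now sends, in any order, all the elements it holds, including $y$, and any number of newly generated elements. The first element sent in this phase must be smaller than $y$. The emitter may stop when it holds no element.

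In a successful run the generated lists are sorted, and each input element is sent exactly once. The first phase follows a partial computation on these inputs, which outputs $y$ while a smaller element remains. So that computation errs.

Conversely, suppose that a partial computation on sorted lists errs. Let $y$ be the first element that it outputs while a smaller one remains. The elements output before $y$ are nondecreasing, and none exceeds any remaining element. Let the emitter simulate the computation up to $y$ and then send all remaining elements in ascending order. The first of them is smaller than $y$, so the run is successful. □

**Lemma 4.** *Condition (d) for a primary split atom with at most one register is recognized by a sweep. If the split has no register, the sweep is increasing.*

*Proof.* If there is a register, regard its initial value as an additional parameter $P_0$. By Lemma 1 we may fix the order type of the parameters. The parameters divide $\mathbb Q$ into *zones*: their own values, and the open intervals that remain. The control state checks that each parameter occurs exactly once and that they occur in the fixed order. It therefore knows the zone of the current column. In the rest of the proof, columns are restricted to the list $L$ that is read and the outputs $A_1,\dots,A_k$.

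For a clause $e$ of form (S1), let $x(e)$ be the vector that has $1$ at $L$ and the number of occurrences of $X$ in $W_i$ at $A_i$. For a clause of either form, let $z(e)$ have $0$ at $L$ and the number of occurrences of the register in $W_i$ at $A_i$.

*No register.* Call a *step* a clause (S1) together with a zone for $X$ in which its constraint holds. The sequences of steps that form complete derivations of the atom are a regular language. The sweep has a counter for each step. At each column it chooses steps of the current zone whose vectors $x(e)$ add up to the column, and produces a token for each. It accepts if the counters hold the Parikh vector of a word of the language. This is exact, because an occurrence of a step can read any value of its zone, independently of all other occurrences.

*One register: the shape of derivations.* Now a *step* is a clause (S1) together with a zone for $Z$, a zone for $X$, and a *sign* $\sigma\in\{<,=,>\}$, meaning $X\mathrel\sigma Z$. These data determine the order type of all integer variables. We require that they be consistent and satisfy the constraint. A *final step* is a clause (S2) with a zone for $Z$ in which its constraint holds. We add an *initial step* $\iota$, which loads $P_0$ into the register and calls the predicate of the atom. Its $X$-zone is the zone of $P_0$, and $x(\iota)=\mathbf0$.

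The *links* are $\iota$, the final steps, and the steps with $Z'=X$. The other steps are *holding* steps. A holding step is *strict* if its sign is not $=$.

A *segment* is a sequence $\ell\,e_1\cdots e_h\,\ell'$, with $h\ge0$, such that:

- $\ell$ is a non-final link, $\ell'$ is a non-initial link, and the $e_i$ are holding steps;
- each step after $\ell$ defines the predicate called by the preceding step;
- the $X$-zone of $\ell$ equals the $Z$-zone of all the later steps. We call it the zone of the segment.

A segment is a stretch of a derivation during which the register is not reloaded, and its *value* is the content of the register. The element read by an occurrence of a strict step $e$ is a *leaf*, with *weight* $x(e)$. The weight of a segment is

$$x(\ell)+z(\ell')+\sum_i z(e_i)+\sum_{i:\ e_i\text{ not strict}}x(e_i).$$

A derivation of the atom is then the same as the following data:

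- a sequence of segments that leads from $\iota$ to a final step, where consecutive segments share a link;
- a value for each segment and each leaf, such that all zones and signs are respected.

The column of a value is the total weight of the segments and leaves that have this value.

*The sweep.* There is a counter for tokens $\langle e\rangle$ for each strict step $e$. There is also a counter for *pair tokens* $\langle\ell,\ell'\rangle$ for each non-final link $\ell$ and non-initial link $\ell'$. At a column of zone $\zeta$, the sweep chooses any finite sequence of *items* whose weights add up to the column. It consumes and produces the tokens of all these items. There are two kinds of item.

1. A leaf of a strict step $e$ whose $X$-zone is $\zeta$. It produces $\langle e\rangle$ if the sign of $e$ is $<$, and consumes $\langle e\rangle$ if the sign is $>$.

2. A *chain*. This is a sequence of pieces, each a segment of zone $\zeta$ or a pair token, with at least one segment and no two adjacent tokens. The right link of each piece equals the left link of the next. The sign of this common link is $=$ between two segments, $<$ from a segment to a token, and $>$ from a token to a segment.

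   The weight of a chain is the sum of the weights of its segments. The chain consumes its pair tokens and produces the pair token of its two outer links. For each occurrence of a strict step $e$ in its segments, it consumes $\langle e\rangle$ if the sign is $<$, and produces $\langle e\rangle$ if the sign is $>$.

Write each item as a word of steps and tokens, marked with their roles. The sequences of items then form a regular language, on which weight, consumption, and production are sums over letters. So the transition sets are semilinear by (F1).

The sweep accepts if all parameters have been seen and exactly one token remains, of the form $\langle\iota,f\rangle$ with $f$ a final step.

*Every derivation is accepted.* Given a derivation and a value $v$, call a *$v$-fragment* a maximal sequence of consecutive segments with values at most $v$. We maintain the following invariant after the column of $v$. The pair tokens correspond to the $v$-fragments and record their outer links. The tokens $\langle e\rangle$ correspond to the occurrences of $e$ for which exactly one of the leaf and the segment has value at most $v$.

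Let $v'$ be the next value. Choose an item for each leaf of value $v'$, and a chain for each $v'$-fragment that contains a segment of value $v'$. Such a fragment consists of segments of value $v'$ and of $v$-fragments. No two of the latter are adjacent, by maximality, and the links between the pieces have the required signs. All other fragments are unchanged. The tokens to be consumed are present, the weights add up to the column, and the invariant is restored. The first column is treated in the same way, with no earlier fragments. After the last column the whole derivation is one fragment and no token $\langle e\rangle$ remains.

*Every accepted tuple comes from a derivation.* Given an accepting run, give each chosen segment and leaf the value of its column. Identify each consumed token with a token of the same kind produced at an earlier column, using no token twice.

By induction on the columns, each pair token stands for a sequence of segments that has the recorded outer links and respects the signs of all inner links. Indeed, a chain concatenates segments of the current value with sequences in which all values are strictly smaller, and this is what its signs require. Moreover, each segment chosen so far lies in the sequence of exactly one existing pair token. The last token therefore stands for a sequence from $\iota$ to a final step that contains all chosen segments.

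All tokens $\langle e\rangle$ are consumed. Hence they match the occurrences of $e$ in segments bijectively with the leaves chosen for $e$. The leaf has the smaller value if the sign is $<$, and the larger value if the sign is $>$. All zones are respected by construction. We have obtained a derivation, and its columns are the given ones. □

**Lemma 5.** *If $\mathcal P$ has degree at most one, then each relation $F_C$ is recognized by a sweep. For degree zero the sweep is increasing.*

*Proof.* For condition (b), add every column to the counters and test $\lambda$ at the end. Condition (c) is a system of linear equations that every column must satisfy. The first alternative of (e) says that some column violates a linear equation, which two states can check. Lemmas 2–4 cover the remaining conditions, and Lemma 1 combines them. □

## Appendix B. Proofs of Theorems 1–4

We first record an observation.

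(∗) Consider a ground instance of a main clause in which the head has admissible inputs and $G_1,\dots,G_m$ are true in $\mathcal I$. Then all ordered variables have sorted values, and every call has admissible inputs and returns their sorted permutation.

This follows by induction along $G_1,\dots,G_m$ from conditions 4 and 5 of Definition 3, since a plain split maps a sorted list to sorted lists.

*Proof of Theorem 1.* A sorted list is determined by its multiset of elements. Hence $\mathcal P$ is correct if and only if $M(\mathcal P)\subseteq\mathcal I$. If there is no fault, then $\mathcal I$ is a model of $\mathcal P$, and this inclusion holds.

Now let $\mathcal P$ be total and correct. Then $M(\mathcal P)$ and $\mathcal I$ agree on all sorting atoms with admissible inputs. The head of a fault has admissible inputs, so by (∗) its body is true in $M(\mathcal P)$. Its head is then in $M(\mathcal P)\subseteq\mathcal I$, a contradiction. □

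**Lemma 6.** *If a main clause $C$ has a fault, then $F_C$ is nonempty. The converse holds if the join predicates are total.*

*Proof.* Take the multisets of a fault. Conditions (a)–(d) hold by (∗). The list $R$ is a permutation of the inputs of the join, and it is not the sorted permutation of the inputs of the head. So either the two sums differ, or $R$ is unsorted and the computation that produces it errs. Thus (e) holds.

Conversely, take a tuple in $F_C$. For each primary split atom choose a true instance as in (d). This fixes the list it reads and its outputs. The choices are compatible, because distinct primary atoms share no list variable. Give every other list variable except $R$ the sorted arrangement of its multiset.

All ordered variables now have sorted values, since those fixed by a primary atom are always sorted outputs. In particular, the head has admissible inputs. The constraints hold by (a) and (b), and the calls are true in $\mathcal I$ by (c). For a split atom that is not primary, (d) gives a true instance that reads a sorted list. Its outputs are sorted too, so it is the instance that we have chosen.

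It remains to choose $R$. If the two sums in (e) differ, take any output of the join, which exists by totality. Otherwise, totality extends the erring partial computation to a complete one, and we take its output, which is unsorted. In both cases the body is true and the head is false in $\mathcal I$. □

*Proof of Theorems 2 and 3.* The algorithm performs finitely many effective constructions, so it terminates. In the least model of the definite clauses returned by *Encode*, the atom $\mathit{new}_q(\mathbf n)$ holds exactly when the sweep can reach $(q,\mathbf n)$. Every finite sequence of nonzero columns is the profile of some tuple. By Lemma 5, *TransfCls* is therefore satisfiable if and only if all relations $F_C$ are empty.

If they are all empty, there is no fault by Lemma 6, and $\mathcal P$ is correct by Theorem 1. If $\mathcal P$ is total and correct, there is no fault by Theorem 1, and they are all empty by Lemma 6. □

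*Proof of Theorem 4.* Different sweeps give clauses with disjoint predicates, so it suffices to treat one sweep. We build a VASS with $d$ *main* counters and $d$ *spare* counters. It contains the states of the sweep, a source state with transitions of zero effect to the initial states, and a target state. Its other transitions are as follows.

- At every state of the sweep, loops move one token from a spare counter to the corresponding main counter.
- For all $p,q$, write $\{(\mathbf a,\mathbf b)\mid\exists\,\mathbf m\neq\mathbf0.\ \psi_{p,q}(\mathbf m,\mathbf a,\mathbf b)\}$ as a union of linear sets. For each of them add a new state. It is entered from $p$ by applying the base, has one loop for each period, and is left for $q$ with zero effect. To *apply* $(\mathbf a,\mathbf b)$ is to subtract $\mathbf a$ from the main counters and add $\mathbf b$ to the spare counters.
- For each linear component of $\theta_q$ add a new state. It is entered from $q$ by subtracting the base from the main counters, has loops that subtract the periods, and is left for the target with zero effect.

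A move of the sweep from $(p,\mathbf n)$ to $(q,\mathbf n')$ is simulated by a path from $(p,\mathbf n,\mathbf0)$ to $(q,\mathbf n',\mathbf0)$.

Conversely, suppose that the VASS, started at the source with zero counters, reaches a state $q$ of the sweep with main counters $\mathbf n$ and spare counters $\mathbf s$. Then the sweep can reach $(q,\mathbf n+\mathbf s)$. This follows by induction, because the main counters are not refilled inside a new state, so the total consumed there was available on entry.

It follows that the sweep accepts some profile if and only if the target state is reachable with all counters zero. This is decidable by (F2).

If the target is unreachable, let $J$ be the set given by (F3). Interpret $\mathit{new}_q(\mathbf n)$ as $(q,\mathbf n,\mathbf0)\in J$. The definite clauses hold because $J$ contains the source and is closed under transitions. The goals hold because $J$ is closed under transitions and excludes the target. Such a model can be found by enumerating Presburger formulas and checking the clauses. □

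## Appendix C. Proofs of Theorems 5 and 6

A *colourer* with $r$ registers is a nondeterministic automaton that reads a list of numbers and accepts by final state. Each transition compares the current number with the registers written so far, may store it in a register, and gives it a colour in $\{1,\dots,k\}$.

Let $\mathcal A$ be a colourer, and let $\mathcal D$ be a deterministic finite automaton over the colours that rejects the empty word. The pair $(\mathcal A,\mathcal D)$ is *positive* if $\mathcal A$ has an accepting run on a list of distinct numbers whose colours, read in ascending order of the numbers, form a word accepted by $\mathcal D$.

**Lemma 7.** *From $(\mathcal A,\mathcal D)$ one can compute in elementary time a total split-join program of degree $r$ that is incorrect if and only if the pair is positive. The program has one sorting predicate, which computes a function.*

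*Proof.* The main clauses are the following, where all registers are initialized to `P`.

```
sort([],[]).
sort([P|L],R) :- yes(P,P,...,P,L,A0,...,Ak),
                 sort(A0,B0), ..., sort(Ak,Bk), spoil(P,B0,...,Bk,R).
sort([P|L],R) :- no(P,P,...,P,L,A0,...,Ak),
                 sort(A0,B0), ..., sort(Ak,Bk), mergeall(P,B0,...,Bk,R).
```

The two splits run the same deterministic machine, which works in rounds. In each round it reads a fixed number of *control elements* and puts them in `A0`. Their comparisons with `P` spell the number of a transition of $\mathcal A$. It then applies this transition to the next element and puts that element in the list of its colour. If the number does not denote an applicable transition, the machine enters a rejecting state and puts all remaining elements in `A0`.

The split `yes` can stop exactly at the end of a round in a final state of $\mathcal A$, or before the first round if the initial state is final. The split `no` can stop in all other situations. So exactly one of them applies to each list, and its outputs partition that list.

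The join `mergeall` merges its inputs in the usual way. The join `spoil` does the same, but it holds back the last two elements merged. It also runs $\mathcal D$ on the indices of the lists `B1`, …, `Bk` from which elements are taken, and checks whether consecutive elements are distinct. At the end it exchanges the last two elements if all these checks succeeded and $\mathcal D$ accepts. In that case there are at least two elements, namely `P` and a coloured one.

Both joins are total and deterministic, and the recursive calls are on shorter lists. Hence `sort` is a total function.

A fault can arise only from the exchange in `spoil`, and then the coloured elements show that the pair is positive. Conversely, given a list that shows positivity, we can insert a pivot and control elements, all distinct, that select the required transitions. This gives a fault. The claim follows from Theorem 1. □

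*Proof of Theorem 5.*

*Upper bounds.* Represent semilinear sets by existential *LIA* formulas, and convert them to unions of linear sets only after taking the product in Lemma 5. The sweep and the VASS of Theorem 4 are then obtained by a fixed number of nested elementary constructions. By (F2), and by Theorems 2 and 3, this gives the upper bound in part 2.

For degree zero the sweep is increasing. Expand its transitions into bases and periods as in the proof of Theorem 4. The counter vectors reachable at a state $q$ are then a linear image of the Parikh vectors of a regular language. By (F1), we can test in elementary time whether one of them lies in $\theta_q$. This proves part 1.

*Lower bound in part 2.* Take an instance of VASS reachability. We may assume that each transition increments or decrements one counter by one, that the source and target states differ, and that the counters are zero in both configurations. A path from the source to the target is then a run between these configurations if and only if, for each counter, the increments can be matched bijectively with later decrements.

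Let the colours be the transitions, and let $\mathcal D$ accept the paths from the source to the target. The colourer reads its list in pairs $x,y$, and uses one register to check that $x<y$. It colours $x$ by any increment and $y$ by any decrement of the same counter. If $(\mathcal A,\mathcal D)$ is positive, the pairs provide the required matching. Conversely, given a run, number its transitions consecutively and list the matched pairs of numbers. So the pair is positive exactly when the target is reachable, and Lemma 7 applies.

*Part 3.* Take an instance $(u_1,w_1),\dots,(u_n,w_n)$ of the correspondence problem of Post (1946), with nonempty words over $\{a,b\}$. The colours are $a,b,a',b'$.

The colourer builds two strictly increasing sequences, keeping the last number of each in a register. It repeatedly chooses an index $i$, reads $|u_i|$ numbers that continue the first sequence, and colours them by $u_i$. It then reads $|w_i|$ numbers that continue the second sequence, and colours them by the primed copy of $w_i$. Let $\mathcal D$ accept $(aa'+bb')^+$.

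If the pair is positive, the two sequences spell the same word, so the chosen indices form a solution. Conversely, given a solution, use $1,3,5,\dots$ for the first sequence and $2,4,6,\dots$ for the second. Lemma 7 gives undecidability. □

*Proof of Theorem 6.* Take an instance of Post's problem as above. The colours are the pairs $(i,p)$ with $1\le p\le|u_i|$ and the primed pairs $(i,p)'$ with $1\le p\le|w_i|$. They denote the $p$-th letters of $u_i$ and $w_i$. The colourer has no register and assigns colours arbitrarily. The automaton $\mathcal D$ accepts the nonempty concatenations of blocks, each formed by an unprimed colour followed by a primed colour that denotes the same letter.

Modify the program of Lemma 7 so that `spoil` receives each of `B1`, …, `Bk` twice. From the first copies it reads the unprimed colours in ascending order of value and, separately, the primed colours, discarding the elements. It checks, one index at a time, that the two words have the forms

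$$(i_1,1)\cdots(i_1,|u_{i_1}|)\,(i_2,1)\cdots\qquad\text{and}\qquad(i_1,1)'\cdots(i_1,|w_{i_1}|)'\,(i_2,1)'\cdots$$

for the same finite sequence of indices. If the check fails, it discards the rest of the first copies and treats the other inputs as `mergeall` does. Otherwise it treats them as before.

The program is total and has degree zero. A fault requires both this check and $\mathcal D$ to succeed, so it yields a solution. A solution yields a fault by the same choice of odd and even numbers as above. The proof of Theorem 1 does not use condition (v) of Definition 2, so the program is incorrect exactly when the instance has a solution. □

## References

Alur, R. and Černý, P., 2011. Streaming transducers for algorithmic verification of single-pass list-processing programs. *38th POPL*. arXiv:1007.4958.

Batcher, K. E., 1968. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*.

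Bojańczyk, M., David, C., Muscholl, A., Schwentick, T., and Segoufin, L., 2011. Two-variable logic on data words. *ACM Trans. Comput. Log.* 12, 4.

Bradley, A. R., Manna, Z., and Sipma, H. B., 2006. What's decidable about arrays? *7th VMCAI*.

Czerwiński, W. and Orlikowski, Ł., 2021. Reachability in vector addition systems is Ackermann-complete. *62nd FOCS*.

Darlington, J., 1978. A synthesis of several sorting algorithms. *Acta Informatica* 11.

De Angelis, E., Fioravanti, F., Pettorossi, A., and Proietti, M., 2022. Verifying catamorphism-based contracts using constrained Horn clauses. arXiv:2205.06236.

De Angelis, E., Fioravanti, F., Pettorossi, A., and Proietti, M., 2024. Catamorphic abstractions for constrained Horn clause satisfiability. arXiv:2408.06988.

Ginsburg, S. and Spanier, E. H., 1966. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 2.

Gischer, J., 1981. Shuffle languages, Petri nets, and context-sensitive grammars. *CACM* 24, 9.

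Hoare, C. A. R., 1969. An axiomatic basis for computer programming. *CACM* 12, 10.

Katsura, H., Kobayashi, N., Sakayori, K., and Sato, R., 2025. Automated catamorphism synthesis for solving constrained Horn clauses over algebraic data types. arXiv:2507.20726.

Leroux, J., 2010. The general vector addition system reachability problem by Presburger inductive invariants. *Log. Methods Comput. Sci.* 6, 3.

Leroux, J., 2021. The reachability problem for Petri nets is not primitive recursive. *62nd FOCS*.

Leroux, J. and Schmitz, S., 2019. Reachability in vector addition systems is primitive-recursive in fixed dimension. *34th LICS*.

Manuel, A., Schwentick, T., and Zeume, T., 2013. A short note on two-variable logic with a linear order successor and a preorder successor. arXiv:1306.3418.

Manuel, A. and Zeume, T., 2013. Two-variable logic on 2-dimensional structures. *CSL 2013*.

Mayr, E. W., 1984. An algorithm for the general Petri net reachability problem. *SIAM J. Comput.* 13, 3.

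McCarthy, J., 1963. A basis for a mathematical theory of computation. In *Computer Programming and Formal Systems*. North-Holland.

Merritt, S. M., 1985. An inverted taxonomy of sorting algorithms. *CACM* 28, 1.

Parikh, R. J., 1966. On context-free languages. *J. ACM* 13, 4.

Post, E. L., 1946. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52.

Suter, P., Dotta, M., and Kuncak, V., 2010. Decision procedures for algebraic data types with abstractions. *37th POPL*.
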